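\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,theorem,times,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newcommand{\e}{\epsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Federated sequential confidence sets\\ under unrestricted local stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed sequential federated learning, each of $M$ sites decides from its own data when to stop, and a server averages the local estimates with weights proportional to the random sample sizes. The server never sees the data, so it cannot check that the announced stopping rules were followed. We ask how much coverage its chi-square ellipsoid can lose if every site may stop anywhere between $n$ and $Kn$ observations, with $n$ large. The sites may agree on a strategy beforehand but may not communicate while sampling. The worst-case loss vanishes as $M$ grows, at a rate that depends on the number $p$ of common parameters. For $p=1$ it is asymptotic to $\pi\phi(a)\{(K-1)/(2M\log M)\}^{1/2}$, where $a$ is the normal critical value. For $p=2$ it is $M^{-3/4}$ up to logarithmic factors. For $p\ge3$ it is asymptotic to a constant times $1/M$, and the constant is the value of a stopping problem for one site. In the first two cases the sites gain by stopping on a common lattice. One site that commits to a suitable fixed sample size removes this gain and restores the rate $1/M$.
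\end{abstract}

\noindent Keywords: Confidence ellipsoid; Federated learning; Optional stopping; Random average; Stopped Brownian motion

\section{Introduction}

When hospitals keep their records and release only summaries, the decision to stop recruiting is also made out of sight of whoever combines the results. \citet{WZC} proposed a sequential method for this setting, building on the fixed-size confidence procedures of \citet{CR} and \citet{CM}. Each site samples until it has met a precision requirement and a prediction requirement. The server weights the local estimates by their random sample sizes and reports a chi-square ellipsoid. The justification is that each local sample size is asymptotically deterministic. This fails if a site lets its interim estimates influence the decision, for instance by continuing after a disappointing result, and the server cannot tell whether that has happened. It is therefore natural to ask what the ellipsoid guarantees when the local rules are unknown.

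For a single study, repeated looks inflate the error rate by an amount that does not vanish with the sample size \citep{AMR}; \citet{PH} found the worst case over two-stage extensions. For many independent sequential trials, \citet{SM} and \citet{Senn} showed that weighting by information removes the stopping bias in the limit, while \citet{SG} studied the bias caused by dependence between studies. \citet{SC} recently determined the sampling cost of isolated stopping when each worker estimates its own means. To our knowledge, the worst-case coverage of a pooled confidence set over all local stopping rules has not been determined. General normal approximation theory does not give it. The Berry--Esseen rate is $M^{-1/2}$. For centred balls and identically distributed summands, \citet{Esseen} obtained $M^{-p/(p+1)}$, and the rate $1/M$ is known from dimension five \citep{BG,GZ}. Our problem also has a random radius, and summands whose laws change with the site and with $M$.

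In this paper we show that the worst-case loss has exponent $1/2$ for one parameter, $3/4$ for two, and $1$ for three or more. We find the exact asymptotic constant for every $p\ne2$. For $p=2$ our upper and lower bounds differ by a power of $\log M$. The main step is to determine how closely a Brownian motion can be steered onto a lattice in bounded time. We state the results for generalized linear models, give a simple remedy for $p\le2$, and illustrate the constants. The proofs are in the Appendix.

\section{Federated sequential learning with unknown stopping rules}

There are $M$ independent sites. The data at site $j$ follow a generalized linear model with mean $\mu(\theta^\top x+\eta_j^\top x')$, where $\theta\in\mathbb R^p$ is common to all sites and $\eta_j$ is a local nuisance parameter. Let $\theta_0$ be the true value. After $k$ observations, site $j$ has an estimate $\tilde\theta_{jk}$ and an estimate $\tilde V_{jk}$ of its covariance matrix. Let $\mathcal F_{jk}$ be the information held by the site at that stage, including private random numbers.

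\subsection{Local procedures and their combination}

Fix $K>1$. We assume that there is a positive definite matrix $V$ such that the following conditions hold for every $j$.
\begin{description}
\item{\em (A1)} There is an $\mathcal F_{jk}$-martingale $U_{jk}$, with $E|U_{jk}|^2=O(k)$, such that $n^{-1/2}U_{j,\lfloor nt\rfloor}$ converges weakly to a standard $p$-dimensional Brownian motion and
\[
\max_{n\le k\le Kn}\big|kV^{-1/2}(\tilde\theta_{jk}-\theta_0)-U_{jk}\big|=o_P(n^{1/2}).
\]
\item{\em (A2)} $k\tilde V_{jk}\to V$ almost surely.
\end{description}

\begin{remark}
These are the usual first-order properties of the maximum quasi-likelihood estimate. For logistic regression with random sampling, bounded covariates and nonsingular information, $U_{jk}$ is the standardized sum of efficient scores. A common $V$ covers the homogeneous case of Lemma 2.1 in \citet{WZC}. Adaptive designs are allowed whenever they satisfy (A1) and (A2).
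\end{remark}

Site $j$ uses any $\mathcal F_{jk}$-stopping time $N_j$ with $n\le N_j\le Kn$. One may think of $n$ as the sample size needed for the required precision and of $Kn$ as the size of the local pool. Following \citet{WZC}, the server computes
\[
\hat N=\sum_{j}N_j,\qquad \rho_j=\frac{N_j}{\hat N},\qquad
\hat\theta=\sum_j\rho_j\tilde\theta_{jN_j},\qquad
\tilde\Sigma=\sum_j\rho_j^2\tilde V_{jN_j}.
\]
Let $a^2$ be the $1-\alpha$ quantile of $\chi^2_p$, with $a>0$. We study the ellipsoid
\[
R_{\hat N}=\{\theta:(\hat\theta-\theta)^\top\tilde\Sigma^{-1}(\hat\theta-\theta)\le a^2\},
\]
on which their fixed-size set is based. Its worst-case loss of coverage is
\[
\Delta_M=\limsup_{n\to\infty}\ \sup_{N_1,\dots,N_M}P(\theta_0\notin R_{\hat N})-\alpha .
\]
The rules may differ between sites and may be tailored to $\theta_0$, as they can be when $\theta_0$ is a null value. Shared random numbers that are independent of the data would not change the supremum, because one can condition on them.

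\subsection{Worst-case coverage of the combined confidence set}

A \emph{rule} is a stopping time $\tau\in[1,K]$ of a filtration in which $W$ is a standard $p$-dimensional Brownian motion. We write $X=W(\tau)$. For independent pairs $(W_j,\tau_j)$, $j=1,\dots,M$, put
\[
S=\sum_jX_j,\qquad T=\sum_j\tau_j,\qquad Z=S/\sqrt T .
\]

\begin{lemma}\label{red}
Under (A1) and (A2),
\[
\sup P(|Z|>a)\le\alpha+\Delta_M\le\sup P(|Z|\ge a),
\]
where the suprema are over all $M$-tuples of independent rules. The same holds with $\liminf$ in the definition of $\Delta_M$.
\end{lemma}

Let $\phi$ be the standard normal density and $f_p$ the $\chi_p^2$ density. Define
\[
\gamma(\tau)=\frac{2|E(\tau X)|^2}{(E\tau)^3}+\frac{E\{\tau(p\tau-|X|^2)\}}{(E\tau)^2},
\qquad \Gamma_p(K)=\sup_\tau\gamma(\tau).
\]
Section~\ref{num} shows that $0<\Gamma_p(K)<\infty$.

\begin{theorem}\label{main}
Assume (A1) and (A2), and fix $K>1$ and $\alpha\in(0,1)$. The following hold as $M\to\infty$.
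\begin{itemize}
\item[(i)] If $p=1$, then
\[
\Delta_M\sim\pi\phi(a)\left(\frac{K-1}{2M\log M}\right)^{1/2}.
\]
\item[(ii)] If $p=2$, there are positive constants $c,C$ such that, for large $M$,
\[
c\,M^{-3/4}(\log M)^{-3/4}\le\Delta_M\le C\,M^{-3/4}(\log M)^{7/4}.
\]
\item[(iii)] If $p\ge3$, then
\[
M\Delta_M\longrightarrow p^{-1}a^2f_p(a^2)\,\Gamma_p(K).
\]
\end{itemize}
\end{theorem}

The lower bounds in (i) and (ii) come from one strategy. After time $1$, every site waits until the first coordinate of its Brownian motion lies on an agreed lattice. That coordinate of $S$ then lies on the lattice too, while $\sqrt T$ is nearly constant. The finest lattice that all $M$ sites can reach in time has span asymptotic to $\pi\{(K-1)/(2\log M)\}^{1/2}$, which explains the constant in (i). Part (iii) shows that from dimension three no such arrangement, in any number of coordinates, affects the leading term.

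\begin{remark}
Isolation is essential. If the sites recruit in step and stop together as soon as the pooled ellipsoid excludes $\theta_0$, the limiting error is at least $P\{\sup_{1\le t\le K}|W(t)|^2/t>a^2\}$. This exceeds $\alpha$ and does not depend on $M$.
\end{remark}

\begin{remark}
The sample-size weights are also essential, in line with \citet{Senn}. Suppose that $\rho_j$ is proportional to $N_jw(N_j/n)$, with $w$ positive and continuous and $w(s)\ne w(t)$ for some $1\le s<t\le K$. The simple average is an example. The limiting statistic is $|\sum w(\tau_j)X_j|^2/\sum w(\tau_j)^2\tau_j$. Let each site stop at $s$ if the first coordinate of $W(s)$ is positive, and at $t$ otherwise. The first coordinate of $E\{w(\tau)X\}$ is then $\{w(s)-w(t)\}\{s/(2\pi)\}^{1/2}\neq0$, so the coverage tends to zero as $M\to\infty$.
\end{remark}

\subsection{One site with a fixed sample size}

The slower rates for $p\le2$ need the cooperation of every site. Let $\Delta_M(s)$ be defined like $\Delta_M$, except that site 1 must use $N_1=\lfloor sn\rfloor$ for a given $s\in[1,K]$.

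\begin{theorem}\label{anchor}
Assume (A1) and (A2). If $p\in\{1,2\}$ and $s>(3-p)(K-1)/16$, then
\[
M\Delta_M(s)\longrightarrow p^{-1}a^2f_p(a^2)\,\Gamma_p(K).
\]
\end{theorem}

The choice $s=K$ always meets the condition. The minimal size $s=1$ meets it if $K<9$ for $p=1$, and if $K<17$ for $p=2$. Thus a site holding a vanishing share of the data changes the exponent for the whole federation.

\section{Numerical illustration}\label{num}

We first bound $\Gamma_p(K)$. Let $m=E\tau$. Then $|E(\tau X)|^2\le m\var\tau\le m(K-m)(m-1)$. Since $E|X|^2=pm$,
\[
E\{\tau(p\tau-|X|^2)\}=E\{(\tau-1)(p\tau-|X|^2)\}\le pK(m-1).
\]
Maximizing each term over $m$ gives an upper bound. For a lower bound, stop at $1$ if $|W(1)|^2>p$ and at $K$ otherwise, and use $E(p-\chi_p^2)_+=2pf_p(p)$. The result is
\[
\frac{2(K-1)pf_p(p)}{\{1+(K-1)P(\chi^2_p\le p)\}^2}\le\Gamma_p(K)\le\frac{(K-1)^2}{2K}+\frac{pK}4 .
\]

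The COVID-19 study of \citet{WZC} has $M=32$ sites, and one of its analyses has $p=5$. Take $\alpha=0.05$ and allow each site to double its sample, so that $K=2$. Then $0.48\le\Gamma_5(2)\le2.75$, and the leading term of $\Delta_{32}$ lies between $0.0006$ and $0.0037$. For a single coefficient, the leading term in Theorem~\ref{main}(i) is about $0.012$. These figures evaluate asymptotic formulas; they are neither simulations nor finite-sample bounds.

\section{Discussion and conclusion}

The absence of communication, adopted in federated learning for reasons of privacy and cost, also protects inference against optional stopping. With sample-size weights and many sites, the server needs to know only the range of the local sample sizes. For one or two parameters, it is useful to have one site fix its sample size in advance.

Our results let $n\to\infty$ before $M\to\infty$, so they isolate the effect of stopping from the small-sample bias of the local estimates. They also assume a fixed $K$ and a common asymptotic covariance. We have not determined the power of the logarithm for $p=2$, a closed form for $\Gamma_p(K)$, or whether the threshold in Theorem~\ref{anchor} is sharp.

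\section*{Appendix: Proofs of main results}

The positive constants $c,C$ may depend on $p,K,a$ and on auxiliary constants that have been fixed, but not on $M$ or on the rules. In Parts B--E, $M$ is sufficiently large. We write $\hat g(\omega)=\int e^{-i\omega\cdot z}g(z)\,dz$.

\subsection*{A. Proof of Lemma \ref{red}}

By (A1) and (A2), along any sequence of local stopping times, the quadratic form defining $R_{\hat N}$ at $\theta_0$ equals $|\sum_jU_{jN_j}|^2/\hat N+o_P(1)$.

For the upper bound, pass to a subsequence along which each $(n^{-1/2}U_{j,\lfloor n\cdot\rfloor},N_j/n)$ converges weakly to some $(W_j,\tau_j)$. The limits are independent over $j$. An increment of the martingale after time $s$ is orthogonal to every bounded continuous function of its past and of $(N_j/n)\wedge s$. Uniform integrability carries this to the limit. Hence $W_j$ is a martingale in the right-continuous filtration generated by $W_j(s)$ and $\tau_j\wedge s$. By L\'evy's theorem it is a Brownian motion there, so $\tau_j$ is a rule. The portmanteau theorem for closed sets gives the bound.

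For the lower bound, round a given rule up to a grid $1=t_1<\dots<t_m=K$. The increments after $t_i$ are independent of the past. The joint law of the rounded time and the grid values of $W$ is therefore reproduced by stopping at $t_i$, if not before, with some probability $h_i\{W(t_1),\dots,W(t_i)\}$. Approximate each $h_i$ in $L^1$ by a continuous function with values in $[0,1]$. A site can apply these functions to $n^{-1/2}kV^{-1/2}(\tilde\theta_{jk}-\theta_0)$ at $k=\lfloor nt_i\rfloor$. Let $n\to\infty$, then remove the two approximations, using the portmanteau theorem for open sets. \hfill$\square$

\subsection*{B. Properties of the locally stopped procedures}

Put
\[
\e=(ET)^{-1/2},\qquad y=\e(T-ET),\qquad u_M=\{8\log M/(K-1)\}^{1/2}.
\]
Then $(KM)^{-1/2}\le\e\le M^{-1/2}$ and $\e^2T=1+\e y\in[1/K,K]$. Optional stopping gives $EX=0$, $EXX^\top=(E\tau)I$ and $Ee^{u\cdot X}\le e^{K|u|^2/2}$. In particular, $\e S$ and $y$ are uniformly sub-Gaussian.

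For a rule, let $\Theta=u\cdot X+v\tau$, $\varphi(u,v)=Ee^{i\Theta}$ and $d=1-|\varphi|^2$. For $M$ rules, let $D=\sum_jd_j$. If $\Theta'$ is an independent copy of $\Theta$, then
\[
d=E\{1-\cos(\Theta-\Theta')\}=\tfrac12E|1-e^{i(\Theta-\Theta')}|^2 .
\]
By Minkowski's inequality, $\sqrt d$ and $\sqrt D$ are even and subadditive in $(u,v)$; this device is familiar from \citet{Halasz}. The inequalities $x^2/4-x^6\le1-\cos x\le x^2/2$ give
\begin{equation}\label{loc}
\tfrac12\var\Theta-C(|u|+|v|)^6\le d(u,v)\le\var\Theta .
\end{equation}

\begin{alemma}\label{one}
Fix $\kappa\in(0,1)$. For every rule and all $|v|\le|u|/K$,
\[
d(u,v)\ge c\min(|u|^2,1)\exp\{-(1+\kappa)(K-1)|u|^2/8\}.
\]
Consequently, for fixed $\delta>0$,
\begin{equation}\label{gap}
D(u,v)\ge cM^{\min(2\delta,\kappa)}\quad\text{if }M^{\delta-1/2}\le|u|\le(1-\kappa)u_M,\ |v|\le|u|/K .
\end{equation}
\end{alemma}

\noindent{\bf Proof.} We have $\sd\Theta\ge|u|-K|v|/2\ge|u|/2$, so \eqref{loc} covers $|u|\le r$ for a small constant $r$.

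For $|u|>r$, choose $\kappa_1\in(0,1)$ with $(1-\kappa_1)^{-2}<1+\kappa$, and let $\vartheta$ be an argument of $\varphi$. Take $x_0\in[0,2\pi/|u|]$ with $\cos(|u|x_0-\vartheta)=-1$. Let $J$ be the interval with centre $x_0$ and length $l=2\pi(1-\kappa_1)/|u|$. The process $B(t)=\{u\cdot W(t)+vt\}/|u|$ is a Brownian motion with drift at most $1$ in modulus, and
\[
d\ge1-|\varphi|=E\{1-\cos(\Theta-\vartheta)\}\ge(1-\cos\pi\kappa_1)\,P\{B(t)\in J,\ 1\le t\le K\}.
\]
The interval $J$ lies in a fixed bounded set. Removing the drift by Girsanov's theorem therefore costs a constant factor, and the density at time $1$ is bounded below on $J$. The Dirichlet eigenfunction $\cos\{\pi(x-x_0)/l\}$ shows that the probability is at least $cl\exp\{-\pi^2(K-1)/(2l^2)\}$. This proves the first bound. Summing over sites gives \eqref{gap}, since $(1+\kappa)(1-\kappa)^2\le1-\kappa$. \hfill$\square$

\medskip
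Fix $C_0>0$, to be chosen in Lemma~\ref{high}. Call $(u,v)$ a \emph{resonance} if $D(u,v)\le C_0\log M$. A \emph{resonant family} is a set $A\subset\{|u|\ge u_M/2\}$ with two properties. Its points are at mutual distance at least $1$. Also, for some real $v_0$ and some $\beta$ with $a\e/4\le|\beta|\le a\e$, the point $(u,\beta|u|+v_0)$ is a resonance for every $u\in A$.

The next lemma uses the fact that a fine array of obstacles with bounded capacity can be avoided by Brownian motion, as in the crushed ice problem of \citet{RT}.

\begin{alemma}\label{energy}
For every resonant family $A$ and every integer $m\ge0$,
\[
\sum_{u\in A,\ m\le|u|/\sqrt M<m+1}|u|^{-2}\le C/\log M .
\]
\end{alemma}

\noindent{\bf Proof.} The numbers $v_u=\beta|u|+v_0$ lie in an interval of length $a$. After splitting the sum into a bounded number of parts, we may assume that they lie in an interval of length $1/(4K)$. Let $\mathcal E>0$ be the sum, and put $\pi_u=|u|^{-2}/\mathcal E$. Some site satisfies $\sum\pi_ud(u,v_u)\le C_0\log M/M$. For that site let $\vartheta_u$ be an argument of $\varphi(u,v_u)$, and define
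\[
F(x)=\sum\pi_ue^{i(u\cdot x-\vartheta_u)} .
\]
The variable $1-\re\sum\pi_ue^{i(u\cdot X+v_u\tau-\vartheta_u)}$ is nonnegative and has mean at most $C_0\log M/M$. It exceeds $1/4$ when $|F(X)|<1/2$, because the phases $v_u\tau$ differ by at most $1/4$. Hence
\begin{equation}\label{miss}
P\{|F(X)|<1/2\}\le4C_0\log M/M .
\end{equation}

Majorize the indicator of the unit ball by a nonnegative Schwartz function whose Fourier transform is supported in the open unit ball. The separated exponentials are orthogonal for this weight, so
\[
\int_{|x|\le1}|F|^2\le C\sum\pi_u^2\le\frac{C}{\mathcal E\log M},\qquad
\int_{|x|\le1}|\nabla F|^2\le C\sum\pi_u^2|u|^2=\frac C{\mathcal E}.
\]
Let $f=(1-|x|)_+(1-2|F|)_+$ and $O=\{f>0\}$. We may assume that $\mathcal E\log M$ exceeds a large constant. Then $|F|\le1/4$ on at least half of the ball of radius $1/2$, so $\|f\|_2^2\ge c$. Also $f\in H_0^1(O)$ and $\|\nabla f\|_2^2\le C(1+1/\mathcal E)$.

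Let $P_t^O$ be the semigroup of Brownian motion killed on leaving $O$. The spectral theorem and Jensen's inequality give
\[
\langle f,P^O_{K-1}f\rangle\ge\|f\|_2^2\exp\Big\{-\frac{(K-1)\|\nabla f\|_2^2}{2\|f\|_2^2}\Big\}\ge ce^{-C/\mathcal E}.
\]
We have $0\le f\le1$, and the density of $W(1)$ is bounded below on $O$. Thus $W$ stays in $O$ throughout $[1,K]$ with probability at least $ce^{-C/\mathcal E}$. On that event $|F(X)|<1/2$. Comparison with \eqref{miss} yields $\mathcal E\le C/\log M$. \hfill$\square$

\medskip
For $p=2$ we also need to know that aiming at a lattice forces the stopping time to be random.

\begin{alemma}\label{random}
There is $\lambda_0=\lambda_0(K)\ge1$ with the following property. If $|u_0|=\lambda\ge\lambda_0$ and $|\varphi(u_0,0)|\ge1/2$, then $\sd(u\cdot X+v\tau)\ge|v|/(4\lambda^2)$ for all $(u,v)$.
\end{alemma}

\noindent{\bf Proof.} We may take $v=1$. Let $Y(t)=t+u\cdot W(t)-E\tau$ and $\sigma^2=EY(\tau)^2$. If $|u|\ge K$, then $\sigma\ge|u|-K/2\ge1/2$. Suppose that $|u|<K$, and put
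\[
m=1+iu_0\cdot u,\qquad \zeta=\frac{\lambda^2}{m+(m^2+|u|^2\lambda^2)^{1/2}} .
\]
The radicand has real part at least $1$, and hence so has its principal root. Thus $\re\zeta>0$, $|\zeta|\le\lambda^2/2$ and $|u|^2\zeta^2+2m\zeta=\lambda^2$. Write $\zeta=\zeta_1+i\zeta_2$ and $z=u_0+\zeta_2u$. The real and imaginary parts of the quadratic equation are
\[
|z|^2=2\zeta_1+\zeta_1^2|u|^2,\qquad\zeta_2=-\zeta_1\,u\cdot z .
\]
If $\zeta_1<2$, these bound $z$, $\zeta_2$ and hence $u_0$ in terms of $K$. So $\re\zeta\ge2$ when $\lambda_0$ is large.

Let $G(x)=e^{\zeta x}$ for $x\le0$ and $G(x)=1+\zeta x$ for $x>0$. This function has a Lipschitz derivative. By It\^o's formula, $e^{iu_0\cdot W}G(Y)$ has drift
\[
e^{iu_0\cdot W}\big(\tfrac12|u|^2G''+mG'-\tfrac12\lambda^2G\big)(Y)
=-\tfrac12e^{iu_0\cdot W}(|u|^2\zeta^2+\lambda^2\zeta Y)1_{\{Y>0\}} .
\]
Its modulus is at most $\lambda^4/8$ times $(|u|^2+2Y)1_{\{Y>0\}}$, which is the drift of $Y_+^2$. Also $Y(0)\le-1$ and $|G(x)-1|\le|\zeta||x|$. Optional stopping gives
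\[
1/2\le|Ee^{iu_0\cdot X}|\le e^{-2}+\lambda^2\sigma/2+\lambda^4\sigma^2/8 ,
\]
which forces $\lambda^2\sigma\ge1/4$. \hfill$\square$

\begin{alemma}\label{count}
Let $p=2$ and $2\le R\le M^{1/3}$. A resonant family contained in $\{R\le|u|\le2R\}$ has at most $CR^{3/2}(\log M)^{3/4}$ points.
\end{alemma}

\noindent{\bf Proof.} We may assume that the family $A$ lies in a quadrant and has at least two points. Let $u',u''$ be a closest pair, and put $u_0=u'-u''$, $\lambda=|u_0|$ and $v'=\beta(|u'|-|u''|)$. Subadditivity gives $D(u_0,v')\le4C_0\log M$, so $\lambda\ge u_M/2$ by \eqref{gap}. We first show that, for $u_1,\dots,u_4\in A$,
\begin{equation}\label{quad}
|u_1+u_2-u_3-u_4|\le2\quad\Longrightarrow\quad\big||u_1|+|u_2|-|u_3|-|u_4|\big|\le C\lambda^2\sqrt{\log M}.
\end{equation}
Put $u=u_1+u_2-u_3-u_4$ and $v=\beta(|u_1|+|u_2|-|u_3|-|u_4|)$. Then $D(u,v)\le16C_0\log M$, so some site has
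\[
d(u_0,v')+d(u,v)\le20C_0\log M/M .
\]
Both $v$ and $v'$ are $O(M^{-1/6})$, and $d(0,v)\le K^2v^2$. By subadditivity, $d(u_0,0)$ and $d(u,0)$ are $O(M^{-1/3})$ at this site. Lemma~\ref{one} gives $|u|=O(M^{-1/6})$, and then \eqref{loc} gives $\var(u\cdot X+v\tau)\le C\log M/M$. Lemma~\ref{random} now proves \eqref{quad}.

We count pairs by their sums, as in the $L^4$ arguments of Fourier restriction theory. Rotate the plane so that the first axis is a median direction of $A$. The parts $A^+$ and $A^-$ in the closed upper and lower half-planes each have at least $|A|/2$ points. Sort the pairs in $A^+\times A^-$ by the unit grid square that contains their sum. Each square receives at most $C|A|\le CR^2$ pairs.

Fix a pair $(u_3,u_4)$ in a given square. Put $z=u_3+u_4$ and $h=|u_3|+|u_4|$, and let $\varpi\le\pi/2$ be the angle between the two vectors. The second coordinate of $z$ satisfies $|z_2|\le2R\varpi$. Therefore
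\[
h^2-|z|^2=2|u_3||u_4|(1-\cos\varpi)\ge cz_2^2 .
\]
By \eqref{quad}, for every pair $(u_1,u_2)$ in the same square, the disc of radius $\lambda/2$ about $u_1$ lies in
\[
\{x:\big||x|+|z-x|-h\big|\le\Lambda\},\qquad\Lambda=C\lambda^2\sqrt{\log M}.
\]
If $\Lambda>R$, then $|A|\le CR^2/\lambda^2\le CR\sqrt{\log M}$ and we are done. Otherwise, use the fact that the ellipse $\{|x|+|z-x|\le s\}$ has area $(\pi/4)s(s^2-|z|^2)_+^{1/2}$. The displayed region has area at most $C\Lambda R^2/|z_2|$. The discs have disjoint interiors, and each $u_1$ has a bounded number of partners in the square. So the square receives at most $CR^2\sqrt{\log M}/\max(1,|z_2|)$ pairs. Summing over the squares that meet $\{|z|\le4R\}$ gives $|A|^2\le CR^3(\log M)^{3/2}$. \hfill$\square$

\subsection*{C. Expansion for the combined statistic}

From now on $\delta=1/(4p+24)$. Let $\psi(\omega)=Ee^{i\omega\cdot Z}$, and put
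\[
b=\e^2\sum_jE(\tau_jX_j),\qquad Q=\e^2\sum_jE\{\tau_j(X_jX_j^\top-\tau_jI)\}.
\]
Both are uniformly bounded. Let $\phi_M$ be the signed density with characteristic function
\[
\psi_M(\omega)=e^{-|\omega|^2/2}\big[1-\tfrac i2\e\,\omega\cdot b+\e^2\{\tfrac12\omega^\top Q\omega-(\omega\cdot b)^2\}\big].
\]
Only the mean and covariance are corrected, as in the expansions of \citet{Woodroofe} for a single sequential experiment.

Let $\tau^*$ be the rule obtained by choosing one of the $M$ sites uniformly at random. Then $M\e^2(2|b|^2-\tr Q)=\gamma(\tau^*)$. The Laplacian of the standard normal density on $\mathbb R^p$ has integral $-2a^2f_p(a^2)$ over the ball of radius $a$. By symmetry,
\begin{equation}\label{ball}
\int_{|z|\le a}\phi_M=1-\alpha-\frac{a^2f_p(a^2)}{pM}\gamma(\tau^*).
\end{equation}

\begin{alemma}\label{low}
We have $\int_{|\omega|\le2M^\delta}|\psi-\psi_M|\le CM^{-5/4}$. If $p=1$, the range can be extended to $|\omega|\le(1-\kappa)u_M/\e$, for any fixed $\kappa\in(0,1)$.
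\end{alemma}

\noindent{\bf Proof.} Let $|\omega|\le2M^\delta$. Put
\[
\mathcal M_j(r)=\exp(ir\e\,\omega\cdot X_j+r^2\e^2|\omega|^2\tau_j/2),\qquad\mathcal M=\prod_j\mathcal M_j .
\]
Optional stopping gives $E\mathcal M_j(r)=1$ for all complex $r$. At $r_*=(1+\e y)^{-1/2}$ we have $\mathcal M(r_*)=e^{i\omega\cdot Z+|\omega|^2/2}$. Since $r_*-1=-\e y/2+3\e^2y^2/8+O(\e^3|y|^3)$, Taylor's formula gives
\begin{equation}\label{taylor}
\mathcal M(r_*)=\mathcal M(1)-\frac{\e y}2\mathcal M'(1)+\frac{\e^2y^2}8\{3\mathcal M'(1)+\mathcal M''(1)\}+\mathcal R,
\end{equation}
where
\[
|\mathcal R|\le C\e^3|y|^3(1+|\omega|)^6(1+\e|S|)^3e^{|\omega|^2(1+\e|y|)/2}.
\]
As $\e|\omega|^2\le1$, it follows that $e^{-|\omega|^2/2}E|\mathcal R|\le C\e^3(1+|\omega|)^6$.

Let $\bar\tau_j=\tau_j-E\tau_j$ and $m_j=E\{\bar\tau_j\mathcal M_j(r)\}$. Use independence and expand the exponentials. Uniformly for complex $|r|\le2$,
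\begin{align*}
E\{y\mathcal M(r)\}&=\e\sum m_j=ir\,\omega\cdot b-\tfrac12r^2\e\,\omega^\top Q\omega+O(\e^2|\omega|^3),\\
E\{y^2\mathcal M(r)\}&=\Big(\e\sum m_j\Big)^2+\e^2\sum\big[E\{\bar\tau_j^2\mathcal M_j(r)\}-m_j^2\big]\\
&=-r^2(\omega\cdot b)^2+Ey^2+O\{\e(1+|\omega|)^3\}.
\end{align*}
Cauchy's formula allows us to differentiate these expansions at $r=1$. Substitution in \eqref{taylor} yields $|\psi-\psi_M|\le C\e^3(1+|\omega|)^6$. Integration gives the first claim.

Now let $p=1$ and $M^\delta\le|\omega|\le(1-\kappa)u_M/\e$. With $\xi=\e S$, write $e^{i\omega Z}=e^{i\omega\xi}e^{i\omega\xi(r_*-1)}$. Multiply the last factor by a smooth cutoff that equals $1$ for $|\xi|,|y|\le\log M$ and is supported in twice that square. This changes the expectation by $O(M^{-3})$. Since $\e|\omega|\le u_M$, every derivative of the resulting function of $(\xi,y)$ is bounded by a power of $\log M$. It therefore equals $\int e^{i(s_1\xi+s_2y)}H(s)\,ds$, where $|H(s)|\le(\log M)^{C_m}(1+|s|)^{-m}$ for each $m$.

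The range $|s|>M^{\delta/2}$ contributes $O(M^{-3})$. On the remaining range,
\[
|Ee^{i\{(\omega+s_1)\xi+s_2y\}}|\le\exp\{-D(\e\omega+\e s_1,\e s_2)/2\},
\]
which is smaller than every power of $1/M$ by \eqref{gap}. Thus $\psi(\omega)=O(M^{-3})$, and the second claim follows. \hfill$\square$

\medskip
Fix $L\ge1$, and let $M^{3/4}\le\Omega\le LM$. Fix a smooth radial probability density supported in the unit ball, and rescale it to radius $1/\Omega$. Let $g^\pm$ be its convolution with the indicator of the ball of radius $a\pm1/\Omega$. Then
\begin{equation}\label{sandwich}
g^-\le1_{\{|z|<a\}}\le1_{\{|z|\le a\}}\le g^+,\qquad\int g^\pm\phi_M=\int_{|z|\le a}\phi_M+O(1/\Omega),
\end{equation}
and the last constant does not depend on $L$.

\begin{alemma}\label{high}
Fix $\kappa\in(0,1/2)$. For a suitable $C_0$ and for $g=g^\pm$,
\[
\Big|Eg(Z)-\int g\phi_M\Big|\le CM^{-5/4}+CM^{-(p+1)/4}\sup_A\sum_{u\in A}\frac{|u|^{-(p+1)/2}}{(1+\sqrt M|u|/\Omega)^{p+2}},
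\]
where $A$ ranges over resonant families in $\{|u|\ge(1-\kappa)u_M\}$. If $\tau_1$ equals a constant $s$, each summand may be multiplied by $\exp\{-s(|u|-1)^2/2\}$.
\end{alemma}

\noindent{\bf Proof.} We start with a weighted bound on the characteristic function. Since $E|e^{i\Theta_j}-\varphi_j|^2=d_j$, for complex $|z|\le1$ we have
\[
|Ee^{z\e\bar\tau_j+i\Theta_j}|\le1-d_j/2+K\e\sqrt{d_j}+C\e^2\le1-d_j/4+C\e^2 .
\]
Multiply over $j$ and apply Cauchy's estimates at $z=0$. For every fixed integer $m\ge0$,
\begin{equation}\label{weighted}
|E\{(1+y^2)^me^{i(u\cdot S+vT)}\}|\le C_me^{-D(u,v)/4}.
\end{equation}

Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define $g_1$ by $\hat g_1(\omega)=\hat g(\omega)\chi(|\omega|/M^\delta)$. Since $\hat g$ is bounded, Lemma~\ref{low} gives $E(g-g_1)(Z)=\int g\phi_M+O(M^{-5/4})$. It remains to bound
\[
Eg_1(Z)=(2\pi)^{-p}\int E\{e^{iu\cdot S}T^{p/2}\hat g_1(\sqrt T u)\}\,du .
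\]

Let $a'$ be the radius used to define $g$. The asymptotics of Bessel functions \citep[Chapter VIII]{Stein} give $\hat g_1(\omega)=\sum_\pm e^{\pm ia'|\omega|}B_\pm(|\omega|)$. Here $B_\pm$ vanishes on $[0,M^\delta]$ and, for all $k$ and $J$,
\[
|B_\pm^{(k)}(x)|\le C_{k,J}\,x^{-(p+1)/2-k}(1+x/\Omega)^{-J}.
\]
Write $\sqrt T=\e^{-1}+y/2+\e\varrho(y)$. On $1+\e y\in[1/(2K),2K]$, we have $|\varrho'(y)|\le C|y|$, and the higher derivatives are bounded. Insert a smooth cutoff in $1+\e y$ that is supported in this interval and equals $1$ on $[1/K,K]$. Each of the two terms of $T^{p/2}\hat g_1(\sqrt Tu)$ then has the form $e^{i\beta|u|T}G_u(y)$, with $\beta=\pm a'\e/2$ and
\[
|G_u^{(k)}(y)|\le C_k(1+|y|)^kw(u),\qquad
w(u)=\frac{M^{(p-1)/4}|u|^{-(p+1)/2}}{(1+\sqrt M|u|/\Omega)^{p+2}}\,1_{\{|u|\ge cM^{\delta-1/2}\}} .
\]
The powers of $\e|u|\le L\sqrt M|u|/\Omega$ produced by differentiation have been absorbed by taking $J$ large.

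For $m\ge2$, the Fourier transform of $G_u(y)(1+y^2)^{-m}$ at $t$ is therefore at most $C_mw(u)(1+|t|)^{-m}$ in modulus. Fourier inversion and \eqref{weighted} give
\[
|Eg_1(Z)|\le C_m\sum_\pm\int(1+|t|)^{-m}\int w(u)\,e^{-D(u,\beta|u|+\e t)/4}\,du\,dt .
\]
We have $\int w=O(M^{C_1})$, where $C_1$ depends only on $p$. Choose $m$ so that $|t|>M^{\delta/2}$ contributes $O(M^{-2})$. Take $C_0=4(C_1+2)$, so that the points that are not resonances also contribute $O(M^{-2})$.

Fix $|t|\le M^{\delta/2}$ and put $v(u)=\beta|u|+\e t$. On the support of $w$ we have $|v(u)|\le|u|/K$. By \eqref{gap}, the resonances there satisfy $|u|\ge(1-\kappa)u_M$. A maximal $1$-separated set of these $u$ is a resonant family $A$, and the unit balls about its points cover all of them.

On one such closed ball, let $u_*$ minimize $D\{u,v(u)\}$. Lemma~\ref{one} and subadditivity give
\[
cM|u-u_*|^2\le D\{u-u_*,v(u)-v(u_*)\}\le4D\{u,v(u)\}.
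\]
The integral of $e^{-D/4}$ over the ball is thus at most $CM^{-p/2}$. On the ball, $w$ is at most a constant times its value at the centre. Summing over $A$ proves the bound.

If $\tau_1=s$, the factor of site 1 in the product leading to \eqref{weighted} has modulus $e^{-s|u|^2/2}$. Since $d_1\le1$, this factor can be kept on the right of \eqref{weighted}, which proves the last assertion. \hfill$\square$

\subsection*{D. Upper bounds in Theorem \ref{main}, part (iii), and Theorem \ref{anchor}}

By Lemma~\ref{red}, it suffices to work with $Z$.

\medskip\noindent{\bf The case $p\ge3$.} Take $\Omega=LM$. Since $(p+1)/2\ge2$, Lemma~\ref{energy} bounds the sum in Lemma~\ref{high} by
\[
\frac C{\log M}\sum_{m\ge0}(1+m/L)^{-p-2}.
\]
Combine this with \eqref{ball} and \eqref{sandwich}, and let $M\to\infty$ and then $L\to\infty$. Uniformly over the rules, both $P(|Z|>a)$ and $P(|Z|\ge a)$ equal
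\begin{equation}\label{final}
\alpha+\frac{a^2f_p(a^2)}{pM}\gamma(\tau^*)+o(1/M).
\end{equation}
We always have $\gamma(\tau^*)\le\Gamma_p(K)$. The supremum is approached when all sites use the same nearly optimal rule. This proves (iii).

\medskip\noindent{\bf Proof of Theorem \ref{anchor}.} Lemma~\ref{red} holds, with the same proof, under the constraint $\tau_1=s$. Take $\Omega=LM$ and use the last assertion of Lemma~\ref{high}. By separation,
\[
\sum_{u\in A}e^{-s(|u|-1)^2/2}\le M^{-4s(1-\kappa)^2/(K-1)+o(1)}.
\]
The hypothesis says that $(p+1)/4+4s/(K-1)>1$. For small $\kappa$, the error in Lemma~\ref{high} is thus $o(1/M)$, and \eqref{final} holds again. If the other $M-1$ sites use a rule $\tau$, then $\gamma(\tau^*)\to\gamma(\tau)$. The theorem follows. \hfill$\square$

\medskip\noindent{\bf The upper bound for $p=2$.} Take $\Omega=M^{3/4}$. By Lemma~\ref{count}, each dyadic annulus with inner radius at most $M^{1/3}$ contributes at most $C(\log M)^{3/4}$ to the sum in Lemma~\ref{high}. There are $O(\log M)$ such annuli. By separation, the points with $|u|>M^{1/3}$ contribute at most
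\[
CM\int_{M^{1/3}}^\infty x^{-9/2}\,dx=o(1).
\]
Equations \eqref{ball} and \eqref{sandwich} now give the upper bound in (ii).

\medskip\noindent{\bf The upper bound for $p=1$.} Put $\Omega=(1-\kappa)u_M/\e$. We use Selberg's minorant of an interval \citep{Vaaler}. It is an even, continuous, integrable function $g$, with $\hat g$ supported in $[-\Omega,\Omega]$, such that
\[
0\le1_{[-a,a]}(z)-g(z)\le C\big(1+\Omega\big||z|-a\big|\big)^{-2},\qquad\int(1_{[-a,a]}-g)=2\pi/\Omega .
\]
By continuity, $g\le1_{(-a,a)}$. The transform $\hat g$ is even and uniformly bounded, so Lemma~\ref{low} gives
\[
P(|Z|<a)\ge Eg(Z)=\int g\phi+O(1/M)=1-\alpha-\{1+o(1)\}\,2\pi\phi(a)/\Omega .
\]
Finally, $\Omega\ge(1-\kappa)u_M\sqrt M$ and
\begin{equation}\label{const}
\frac{2\pi}{u_M\sqrt M}=\pi\Big(\frac{K-1}{2M\log M}\Big)^{1/2}.
\end{equation}
Letting $\kappa\to0$ gives the upper bound in (i).

\subsection*{E. Lower bounds in Theorem \ref{main}(i) and (ii)}

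A superscript $(1)$ denotes a first coordinate. Fix $\kappa\in(0,1/8)$ and $\vartheta\in(0,1)$. Every site uses
\[
\tau=\tau^\circ\wedge K,\qquad\tau^\circ=\inf\{t\ge1:W^{(1)}(t)\in\ell\mathbb Z\},\qquad1-2\kappa\le\frac{\ell u_M}{2\pi}\le1-\kappa .
\]
The eigenfunction expansion for the exit time of an interval gives $P(\tau^\circ-1>t)\le Ce^{-\pi^2t/(2\ell^2)}$. Hence
\begin{equation}\label{exit}
E\tau=1+O(\ell^2),\qquad\var\tau=O(\ell^4),\qquad P(\tau^\circ>K)\le CM^{-1/(1-\kappa)^2}=o(1/M).
\end{equation}
Put $h=\e\ell$, so that $h\sim\ell/\sqrt M$. By dominated convergence, $E\tau$ is continuous in $\ell$. Thus $a/h$ is continuous in $\ell$, and its range has length tending to infinity. Choose $\ell$ so that $a/h\in\mathbb Z+\vartheta$.

\medskip\noindent{\bf The law of $Z^{(1)}$ near $a$.} Let $\nu_M$ be $1/h$ times the law of $(Z^{(1)}-a)/h$. We claim that $\nu_M$ gives uniformly bounded mass to unit intervals and that
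\begin{equation}\label{comb}
\nu_M\longrightarrow\phi(a)\sum_{m\in\mathbb Z}\delta_{m-\vartheta}\quad\text{vaguely},
\end{equation}
where $\delta_x$ is a unit mass at $x$.

Let $f$ be a Schwartz function with $\hat f$ supported in $[-3\pi/2,3\pi/2]$. Since $3/\{4(1-2\kappa)\}<1$, Lemma~\ref{low} for the first coordinate covers the frequencies $|\omega|\le3\pi/(2h)$. It gives, uniformly in $x$,
\begin{equation}\label{band}
h^{-1}Ef\{(Z^{(1)}-x)/h\}=\phi(x)\int f+o(1).
\end{equation}
Taking $f\ge1_{[0,1]}$ proves the uniform bound.

Split the sites into two nearly equal halves. Call a half \emph{bad} if one of its sites has $\tau^\circ>K$, or if its contribution to $y$ exceeds $\ell^{3/2}$ in modulus. By \eqref{exit}, each half is bad with probability $o(1)$.

Fix $B>0$ and put $\beta=a\e/2$. The event $|y|>\log M$ has probability $o(h)$. Outside it, $|Z^{(1)}-a|\le Bh$ implies
\[
|S^{(1)}-\beta(T-ET)-a/\e|\le C\ell .
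\]
Esseen's concentration inequality \citep[Chapter III]{Petrov} bounds the probability of any interval of length $\ell$ by $C\ell$ times the integral of the modulus of the characteristic function over $[-1/\ell,1/\ell]$. Apply it to the sum of $X_j^{(1)}-\beta\tau_j$ over one half. Since $1/\ell\le u_M/2$, Lemma~\ref{one} bounds the integral by $CM^{-1/2}$. So the displayed event has probability $O(h)$ conditionally on the other half. It follows that
\[
P(|Z^{(1)}-a|\le Bh,\text{ some half is bad})=o(h).
\]
If neither half is bad, then $S^{(1)}\in\ell\mathbb Z$ and $\sqrt T=1/\e+O(\ell^{3/2})$. Every vague limit of $\nu_M$ is therefore supported on $\mathbb Z-\vartheta$.

To identify the masses, take $f(x)=f_0(x)\sin(\pi x)/(\pi x)$, where $f_0$ is Schwartz, $f_0(0)=1$ and $\hat f_0$ is supported in $[-\pi/2,\pi/2]$. This function vanishes at the nonzero integers, and $\int f=1$ by Poisson summation. Equation \eqref{band} at $x=a+h(m-\vartheta)$ shows that each mass is $\phi(a)$. This proves \eqref{comb}.

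\medskip\noindent{\bf The loss of coverage.} We have $P(|Z|\le a)=Eq(Z^{(1)})$, where $q=1_{[-a,a]}$ for $p=1$ and $q(z)=P(\chi_1^2\le a^2-z^2)$ for $p=2$. In the second case we use that the rules depend only on first coordinates, so the second coordinate of $Z$ is an independent standard normal variable.

Put $\sigma=(p-1)/2$ and $r(x)=|x|^\sigma1_{\{x\le0\}}$. A partition of unity gives
\[
q(z)=q_+(z)+q_+(-z),\qquad q_+(z)=r(z-a)\,s(z),
\]
where $s$ is smooth with compact support and $s(a)>0$. For $p=1$, $s(a)=1$.

Let $k$ be a real even Schwartz function whose transform equals $1$ near zero and is supported in $[-1,1]$. Put $k_h=h^{-1}k(\cdot/h)$. By Lemma~\ref{low} and the evenness of $q$,
\[
E(q*k_h)(Z^{(1)})=\int q\phi+O(1/M)=1-\alpha+O(1/M).
\]
Put $r_h(x)=r(x)s(a+hx)$. The law of $Z^{(1)}$ is symmetric, so
\[
E(q-q*k_h)(Z^{(1)})=2h^{1+\sigma}\int(r_h-r_h*k)\,d\nu_M .
\]
Because $h|x|$ is bounded on the support of $r_h$, we have $|r_h''(x)|\le C|x|^{\sigma-2}$ for $x\ne0$. Taylor's formula and the evenness and rapid decay of $k$ give $|r_h-r_h*k|\le C(1+|x|)^{-3/2}$. Moreover $r_h-r_h*k\to s(a)(r-r*k)$ locally uniformly, and the limit is continuous away from $0$. Hence \eqref{comb} and the uniform bound on $\nu_M$ yield
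\[
P(|Z|>a)-\alpha=-2s(a)\phi(a)h^{1+\sigma}\{\Pi(\vartheta)+o(1)\},\qquad
\Pi(\vartheta)=\sum_{m\in\mathbb Z}(r-r*k)(m-\vartheta).
\]

The function $\Pi$ is continuous on $(0,1)$. The transform of $r-r*k$ is $\hat r(1-\hat k)$, so $\Pi$ has Fourier series
\[
\sum_{m\ne0}\Gamma(1+\sigma)(-2\pi im)^{-1-\sigma}e^{-2\pi im\vartheta},
\]
where $\Gamma$ is the gamma function.

For $p=2$, $\Pi$ has mean zero and is not identically zero. Choose $\vartheta$ with $\Pi(\vartheta)<0$. The loss is then at least $ch^{3/2}\ge c(M\log M)^{-3/4}$, which completes (ii).

For $p=1$, the series gives $\Pi(\vartheta)=1/2-\vartheta$, so the loss is $\{2\vartheta-1+o(1)\}\phi(a)h$. Here $h\ge\{1-2\kappa+o(1)\}2\pi/(u_M\sqrt M)$. Let $M\to\infty$, then $\vartheta\to1$ and $\kappa\to0$, and use \eqref{const}. This matches the upper bound in (i) and completes the proof of Theorem~\ref{main}. \hfill$\square$

\begin{thebibliography}{99}

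\bibitem[Armitage et~al.(1969)]{AMR}
Armitage, P., McPherson, C. K. and Rowe, B. C. (1969). Repeated significance tests on accumulating data. \emph{J. R. Statist. Soc.} A {\bf 132}, 235--244.

\bibitem[Bentkus and G\"otze(1997)]{BG}
Bentkus, V. and G\"otze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \emph{Probab. Theory Relat. Fields} {\bf 109}, 367--416.

\bibitem[Chang and Martinsek(1992)]{CM}
Chang, Y.-c. I. and Martinsek, A. T. (1992). Fixed size confidence regions for parameters of a logistic regression model. \emph{Ann. Statist.} {\bf 20}, 1953--1969.

\bibitem[Chow and Robbins(1965)]{CR}
Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} {\bf 36}, 457--462.

\bibitem[Esseen(1945)]{Esseen}
Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.} {\bf 77}, 1--125.

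\bibitem[G\"otze and Zaitsev(2014)]{GZ}
G\"otze, F. and Zaitsev, A. Yu. (2014). Explicit rates of approximation in the CLT for quadratic forms. \emph{Ann. Probab.} {\bf 42}, 354--397.

\bibitem[Hal\'asz(1977)]{Halasz}
Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} {\bf 8}, 197--211.

\bibitem[Petrov(1975)]{Petrov}
Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.

\bibitem[Proschan and Hunsberger(1995)]{PH}
Proschan, M. A. and Hunsberger, S. A. (1995). Designed extension of studies based on conditional power. \emph{Biometrics} {\bf 51}, 1315--1324.

\bibitem[Rauch and Taylor(1975)]{RT}
Rauch, J. and Taylor, M. (1975). Potential and scattering theory on wildly perturbed domains. \emph{J. Funct. Anal.} {\bf 18}, 27--59.

\bibitem[Schou and Marschner(2013)]{SM}
Schou, I. M. and Marschner, I. C. (2013). Meta-analysis of clinical trials with early stopping: an investigation of potential bias. \emph{Statist. Med.} {\bf 32}, 4859--4874.

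\bibitem[Senn(2014)]{Senn}
Senn, S. (2014). A note regarding meta-analysis of sequential trials with stopping for efficacy. \emph{Pharm. Statist.} {\bf 13}, 371--375.

\bibitem[Shah and Cameron(2026)]{SC}
Shah, S. and Cameron, P. (2026). The price of local stopping in distributed mean estimation. arXiv:2612.08471.

\bibitem[Stein(1993)]{Stein}
Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.

\bibitem[ter Schure and Gr\"unwald(2019)]{SG}
ter Schure, J. and Gr\"unwald, P. (2019). Accumulation bias in meta-analysis: the need to consider time in error control. \emph{F1000Research} {\bf 8}, 962.

\bibitem[Vaaler(1985)]{Vaaler}
Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} {\bf 12}, 183--216.

\bibitem[Wang et~al.(2023)]{WZC}
Wang, Z. F., Zhang, X. Y. and Chang, Y.-c. I. (2023). Distributed sequential federated learning. arXiv preprint, February 2023.

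\bibitem[Woodroofe(1986)]{Woodroofe}
Woodroofe, M. (1986). Very weak expansions for sequential confidence levels. \emph{Ann. Statist.} {\bf 14}, 1049--1067.

\end{thebibliography}
\end{document}
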